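\documentclass[a4paper, reqno, 11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{remark}[Thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Rh}{\widehat{\mathbb{R}}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[Generally convergent iterative schemes]{Generally convergent iterative schemes for real polynomials and likelihood equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For every degree, we construct a rational iteration, depending rationally on the coefficients, which converges to a root of a generic real polynomial from almost every starting point in the complex plane. Smale's question on generally convergent purely iterative algorithms therefore has a positive answer for real polynomials, whereas by McMullen's theorem the answer is negative for complex polynomials of degree at least four. The construction applies to every algebraic equation with real data, whatever its Galois group. We also characterize the semialgebraic estimators which are the limit of a globally convergent rational scheme on the upper half plane or on the real line. The maximum likelihood estimator of the Cauchy location, with known scale, has no such scheme when the sample size is at least five, but every semialgebraic estimator has one in an auxiliary variable.
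\end{abstract}

\maketitle

\section{Introduction}

The likelihood equations of many statistical models are algebraic, and they seldom have a solution in closed form. One then iterates a map built from the data by arithmetic operations, as in the Newton--Raphson method. Whether the iteration succeeds usually depends on the starting point. The Cauchy distribution is the classical example of this difficulty; see Barnett \cite{Barnett}.

For the joint estimation of the Cauchy location and scale, Okamura and Otobe \cite{OO} removed the dependence on the starting point. Given the polynomial $h$ whose roots are the $n$ observations, they put $q=z-nh/h'$. They showed that the iterates of $q\circ q$ converge to the maximum likelihood estimate on the whole upper half plane $\HH$. They also found a polynomial equation for the estimate and, for a sample of size five, computed that its Galois group has order $46080$. It is natural to ask which other equations and estimators admit such a scheme.

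The known general theory suggests that very few do. Smale \cite{Smale} asked whether there is a \emph{generally convergent purely iterative algorithm} for polynomials of degree $d$. This is a rational function of $z$ and of the coefficients of $p$ whose iterates converge to a root of $p$ for an open set of pairs $(p,z)$ of full measure. McMullen \cite{McM} proved that for complex polynomials there is none if $d\ge4$. Doyle and McMullen \cite{DM} proved that even a finite tower of such algorithms solves only equations whose Galois groups have all composition factors cyclic or isomorphic to $A_5$. But the twelve roots in \cite{OO} are paired by $q$, so the group found there is $(\Z/2\Z)\wr S_6$, which has the factor $A_6$. The observations in \cite{OO} are real, and this suggests that the obstruction may be absent for real data.

Several ways around McMullen's theorem are known. Shub and Smale \cite{SS} allow the complex conjugate of the iterate, and Sumi \cite{Sumi} chooses a new random step size at each iteration. Saupe \cite{Saupe} and Flexor and Sentenac \cite{FS} studied the damped Newton method $z-tp/p'$, which is generally convergent for a fixed nondegenerate polynomial when $t$ is small enough. These two papers are the closest to our argument, and the idea of making the critical orbits follow the Newton flow comes from that line of work. However, it breaks down on a nonempty open set of real polynomials; see Remark \ref{rem:newton}. For polynomials with only real roots, Barna \cite{Barna} proved that Newton's method converges from almost every real point. To our knowledge, Smale's question for arbitrary real polynomials has not been answered.

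Our main purpose is to answer it affirmatively in every degree. We show in Section \ref{sec:roots} that the damped Halley method
\begin{equation}\label{eq:H}
H_{p,t}(z):=z-\frac{2t\,p(z)p'(z)}{(2+t)p'(z)^2-t\,p(z)p''(z)}
\end{equation}
is generally convergent for real polynomials when $t$ is a suitable rational function of the coefficients. The algorithm is defined over $\Q$ and uses no conjugation, comparison or randomness. If $p$ has a real root, then it also converges from almost every real starting point. We deduce that every algebraic equation whose coefficients are rational in real data has a generally convergent scheme.

The key idea is to use $-\log p$ as a coordinate, which we do in Section \ref{sec:log}. In this coordinate $H_{p,t}$ is nearly a translation, except close to the critical points of $p$, where it is nearly a fixed cubic map preserving a half plane. The critical values of that cubic map lie at a definite distance from the separatrices of the Newton flow. This distance is enough to carry the critical orbits past one saddle connection, and a generic real polynomial never has two in succession.

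A likelihood equation may have many roots, of which only one is wanted. In Section \ref{sec:mle} we determine when a scheme can converge to the estimate itself. On $\HH$ this is possible exactly when the minimal equation of the estimate has only one root in $\HH$, which gives a converse to the method of \cite{OO}. On $\R$ it is possible exactly when one polynomial inequality separates the estimate from the other real roots. This condition fails for the Cauchy location when $n\ge5$. If the iteration may run in an auxiliary variable, then every semialgebraic estimator is obtained from every starting point.

These are existence results. The step sizes are very small, and we do not propose the schemes for numerical use.

\section{Logarithmic parametrization of the damped Halley method}\label{sec:log}

In this section $p$ is a complex polynomial of degree $d\ge2$, $t>0$ and $H=H_{p,t}$. Halley's method is the case $t=2$. A simple root of $p$ is an attracting fixed point of $H$, with multiplier $(2-t)/(2+t)$. We denote by $B(u,\rho)$ the open disc with center $u$ and radius $\rho$.

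Let $\mathcal S$ be the class of univalent functions $f(\zeta)=\zeta+a_2\zeta^2+\cdots$ on $B(0,1)$. We recall that $\mathcal S$ is compact, that $|a_2|\le2$, and that the image of $f$ contains $B(0,1/4)$; see \cite[Chapter I]{CG}.

Suppose that $\psi$ is holomorphic and $p(\psi(u))=Ve^{-u}$ with $V\ne0$. Differentiating twice gives $p/p'=-\psi'$ and $pp''/(p')^2=1+\psi''/\psi'$. Hence
\begin{equation}\label{eq:pade}
H(\psi(u))=\psi(u)+\frac{t\psi'(u)}{1-t\psi''(u)/(2\psi'(u))}.
\end{equation}

\begin{Lem}\label{lem:regular}
Assume that such a $\psi$ is defined on $B(u,\rho)$, where $6t<\rho\le1$. Then $H(\psi(u))=\psi(u')$ for some $u'\in B(u,\rho)$ with $|u'-u-t|\le252\,t^3/\rho^2$.
\end{Lem}

\begin{proof}
Since $p\circ\psi$ is injective on the disc, the function
\[f(\zeta):=\frac{\psi(u+\rho\zeta)-\psi(u)}{\rho\psi'(u)}\]
belongs to $\mathcal S$. If $|\tau|<1/6$, then $|\tau/(1-a_2\tau)|<1/4$. So $E(\tau):=f^{-1}(\tau/(1-a_2\tau))-\tau$ is holomorphic and bounded by $7/6$ on $B(0,1/6)$. It vanishes to third order at $0$, and Schwarz's lemma gives $|E(\tau)|\le252|\tau|^3$. By \eqref{eq:pade}, we may take $u'=u+t+\rho E(t/\rho)$.
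\end{proof}

Let $c_1,\dots,c_{d-1}$ be the zeros of $p'$, listed with multiplicity, and let $V_j:=p(c_j)$.

\begin{Def}\label{def:sep}
Let $0<\delta\le1$. We call $p$ \emph{$\delta$-separated} if all $V_j$ are nonzero and the following hold.\\
(a) If $j\ne k$ and $e^\ell=V_j/V_k$, then $|\ell|\ge\delta$ and $|\Re\ell|\le1/\delta$, and either $\Im\ell=0$ or $|\Im\ell|\ge\delta$.\\
(b) No continuous curve $\gamma:\R\to\C$ satisfying $p(\gamma(u))=Ve^{-u}$, with a constant $V\neq0$, passes through three critical points of $p$.
\end{Def}

The roots and the critical points of such a polynomial are simple. Let $c$ be a critical point and $V=p(c)$. By (a), the topological disc $\{Ve^{-u}:|u|<\delta\}$ contains no other critical value. The component of its preimage containing $c$ is therefore a double cover branched only at $c$. Hence there is a univalent function $\varphi$ on $B(0,\sqrt\delta)$ with $\varphi(0)=c$ and $p(\varphi(\zeta))=Ve^{-\zeta^2}$. It is unique up to the sign of $\zeta$. We put
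\[\Phi_c(w):=\varphi(\sqrt t\,w/2),\qquad\text{so that}\qquad p(\Phi_c(w))=Ve^{-tw^2/4}.\]
The local model of $H$ in this coordinate is
\[M(w):=w+\frac1{w-i}+\frac1{w+i}.\]

\begin{Lem}\label{lem:saddle}
Let $E\subset\C\setminus\{\pm i\}$ be compact and $\epsilon>0$. If $t/\delta$ is smaller than a positive constant depending only on $E$ and $\epsilon$, then $\Phi_c^{-1}\circ H\circ\Phi_c$ is holomorphic near $E$ and differs from $M$ by at most $\epsilon$ on $E$.
\end{Lem}

\begin{proof}
Substituting $u=tw^2/4$ in \eqref{eq:pade}, we obtain
\[H(\Phi_c(w))=\Phi_c(w)+\frac{2w\Phi_c'(w)}{w^2+1-w\Phi_c''(w)/\Phi_c'(w)}.\]
This formula is preserved by affine changes of the variable $z$. After such a change, $\Phi_c(w)=f(\tau w)/\tau$ with $f\in\mathcal S$ and $\tau=\frac12\sqrt{t/\delta}$. As $\tau\to0$, these functions and their inverses tend to the identity on compact sets, uniformly in $f\in\mathcal S$.
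\end{proof}

We will use the following elementary properties of $M$:
\begin{equation}\label{eq:M}
M'(w)=\frac{w^4+3}{(w^2+1)^2},\qquad M(w)^2=w^2+4-\frac4{(w^2+1)^2},
\end{equation}
and $\Re M(w)>\Re w$ if $\Re w>0$. At the four critical points of $M$ we have $w^2=\pm\sqrt3\,i$ and $M(w)^2=(9\pm3\sqrt3\,i)/2$. Finally, for $\sigma=\xi+iy$ with $y>0$,
\begin{equation}\label{eq:drift}
\Re\frac{-4}{\sigma^2}\ge-\frac1{2y^2},\qquad
\Im\frac{-4}{\sigma^2}=\frac{8\xi y}{(\xi^2+y^2)^2},\qquad
\Bigl|\Im\frac{-4}{\sigma^2}\Bigr|\le\frac{2.6}{\max\{\xi^2,y^2\}}.
\end{equation}
The last inequality follows from $\max_{a\ge0}8a/(1+a^2)^2=3\sqrt3/2<2.6$.

\section{Iterative scheme for the roots of real polynomials}\label{sec:roots}

\subsection{The step size}

Let $p(z)=z^d+a_1z^{d-1}+\dots+a_d$ with $d\ge2$. Let $I$ be the set of ordered pairs $(\{j,k\},\{l,m\})$ of different two-element multisets from $\{1,\dots,d-1\}$. To such a pair we attach the ratio $W:=V_jV_k/(V_lV_m)$. Define $\Delta$ and the coefficients $f_\nu$ by
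\begin{gather*}
\Delta(p):=\prod_{j=1}^{d-1}V_j\prod_I(V_jV_k-V_lV_m),\\
\prod_I(Z-W)\Bigl(Z-\frac1{1-W}\Bigr)=Z^{2|I|}+\sum_{\nu<2|I|}f_\nu(p)Z^\nu .
\end{gather*}
These expressions are symmetric in the $c_j$. Hence $\Delta\in\Q[a_1,\dots,a_d]$ and $f_\nu\in\Q[a_1,\dots,a_d,1/\Delta]$. Lemma \ref{lem:polar} below shows that $\Delta$ is not the zero polynomial. We put
\[\beta(p):=2+\sum_\nu f_\nu(p)^2,\qquad t(p):=\frac{\kappa}{(2\beta(p))^3},\qquad T_p:=H_{p,t(p)},\]
where $\kappa$ is a positive rational constant.

\begin{Thm}\label{main}
There is a choice of $\kappa$, independent of $d$, such that the following hold for every real monic polynomial $p$ of degree $d\ge2$ with $\Delta(p)\ne0$.\\
(i) Every root of $p$ is an attracting fixed point of $T_p$. For all $z$ in an open dense subset of $\C$ of full measure, $T_p^m(z)$ converges exponentially fast to a root of $p$.\\
(ii) If $p$ has a real root, then $T_p^m(z)$ converges to a real root for almost every $z\in\R$.\\
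The set of pairs $(p,z)$ for which the iterates converge to a root contains an open subset of $\R^d\times\C$ of full measure.
\end{Thm}

The equations of a particular model may all satisfy $\Delta=0$, but this causes no difficulty. Let $K:=\R(x_1,\dots,x_n)$ be the field of rational functions of the data. By a \emph{scheme} we mean an element $Q\in K(z)$, and $Q_x$ denotes its specialization at $x\in\R^n$. A statement holds for \emph{generic} $x$ if it holds outside the zero set of some nonzero polynomial.

\begin{Cor}\label{cor:family}
Let $R\in K[z]$ have degree $d\ge2$ and no repeated factor. Then there is a scheme $Q$ such that, for generic $x\in\R^n$, assertions (i) and (ii) of Theorem \ref{main} hold with $R_x$ and $Q_x$ in place of $p$ and $T_p$.
\end{Cor}

\subsection{Orbits of the critical points}

The following is the main step. It does not require $p$ to be real.

\begin{Prop}\label{prop:critical}
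There is an absolute constant $\kappa>0$ with the following property. If $p$ is $\delta$-separated and $0<t\le\kappa\delta^3$, then $H=H_{p,t}$ has degree $2d-1$, and the orbit of every critical point of $H$ converges to a root of $p$.
\end{Prop}

\begin{proof}
Let $C:=2\cdot10^4$. Choose first $N\ge1000$, then $\epsilon>0$, and then $\kappa>0$, so that
\begin{equation}\label{eq:constants}
\frac{4C}N+2N\epsilon+8C\kappa\le\frac1{100}.
\end{equation}
We will decrease $\kappa$ finitely many times, depending only on $N$ and $\epsilon$. Put $\Lambda:=\delta/t$. Since $\Lambda\ge1/\kappa$, we may assume that $\Lambda\ge N$.

\emph{Step 1: the critical points of $H$.} Let $c$ be a critical point of $p$. By Lemma \ref{lem:saddle}, \eqref{eq:M} and Rouch\'e's theorem, $H$ has four distinct critical points in $\Phi_c(B(0,2))$ when $\kappa$ is small. The image of each has the form $\Phi_c(w_0)$ with
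\begin{equation}\label{eq:start}
\bigl|w_0^2-(9\pm3\sqrt3\,i)/2\bigr|\le1/200.
\end{equation}
For different $c$ the sets $p(\Phi_c(B(0,2)))$ are disjoint, by (a) and $t<\delta/2$. We have thus found $4d-4$ critical points. By \eqref{eq:H}, $\deg H\le2d-1$. Hence equality holds and there are no other critical points.

Fix $c$ and $w_0$, and let $V=p(c)$. Conjugating the coefficients of $p$ if necessary, we assume that the sign in \eqref{eq:start} is $+$. Changing the sign of the variable of $\Phi_c$ if necessary, we assume that $w_0$ is in the open first quadrant. Square roots of points of $\HH$ are always taken in this quadrant.

\emph{Step 2: a strip along the separatrix.} Let $\Omega$ be the set of $s\in\C$ such that $Ve^{-ts/4}$ is a critical value of $p$. By (a), distinct points of $\Omega$ are at least $4\Lambda$ apart, and those with $|\Im s|<4\Lambda$ are real. So the strip $A:=\{0<\Im s<4\Lambda\}$ does not meet $\Omega$. The function $\Phi_c(\sqrt s)$ therefore continues to a holomorphic function $\Psi$ on $A$ with
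\[p(\Psi(s))=Ve^{-ts/4}.\]
At each real point, the cluster set of $\Psi$ is connected and lies in a fiber of $p$. Hence $\Psi$ extends continuously to $A\cup\R$. Let
\[\Sigma:=\{b\in\R:p'(\Psi(b))=0\}.\]
Then $0\in\Sigma$, and by (b) the set $\Sigma$ has at most two elements.

\emph{Step 3: one iteration.} Let $3/2\le\Im s\le6$. Let $b$ be a point of $\Sigma$ nearest to $s$, and put $r:=|s-b|$. We claim that $H(\Psi(s))=\Psi(s')$ for some $s'\in A$ with
\begin{equation}\label{eq:step}
s'=s+4-\frac4{(s-b+1)^2}+e,\qquad
|e|\le\begin{cases}\epsilon,&r\le N,\\ C(r^{-2}+\Lambda^{-2}),&r>N.\end{cases}
\end{equation}
In either case this gives $|e|\le1/100$, by \eqref{eq:constants}.

Suppose that $r>N$, and let $\varrho:=\min\{r,\Lambda\}$. The disc $B(s,\varrho)$ contains at most one point of $\Omega$. Such a point is real and does not belong to $\Sigma$, so $\Psi$ extends holomorphically near it by the inverse function theorem. Hence $\Psi$ extends from $A\cap B(s,\varrho)$ to the whole disc. Lemma \ref{lem:regular}, with $\rho=t\varrho/4$, gives a point $s'$ in the disc with $|s'-s-4|\le16128/\varrho^2$. In particular $s'\in A$. Since $4/|s-b+1|^2\le16/r^2$, we obtain \eqref{eq:step}.

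Suppose that $r\le N$, and let $c':=\Psi(b)$. With the appropriate sign of the variable, $\Psi(b+w^2)=\Phi_{c'}(w)$ for all $w$ in the open first quadrant with $|w|^2<4\Lambda$. The point $w=\sqrt{s-b}$ lies in a compact subset of that quadrant depending only on $N$. We apply Lemma \ref{lem:saddle} to this set and recall that $\Re M(w)>\Re w$. For small $\kappa$ we get $H(\Psi(s))=\Phi_{c'}(w')$ with
\[\Re w'>0,\qquad |w'|^2<4\Lambda,\qquad |w'^2-M(w)^2|\le\epsilon .\]
Then $s':=b+w'^2$ satisfies \eqref{eq:step}, by \eqref{eq:M}. By \eqref{eq:drift},
\[\Im s'\ge1.5-2.6/1.5^2-0.01>0.\]
So $w'$ is in the open first quadrant, and $\Phi_{c'}(w')=\Psi(s')$. This proves the claim.

\emph{Step 4: the orbit stays in the strip.} Put $s_0:=w_0^2$ and $L:=4(1+1/\delta)/t$. Then $\Re s_0>4$, $2.59\le\Im s_0\le2.61$ and $L\le8/(\delta t)$. Suppose that $s_0,\dots,s_m$ have been obtained successively from \eqref{eq:step}, and that
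\[3/2\le\Im s_k\le6,\qquad\Re s_k\le L\qquad(0\le k\le m).\]
Then $s_{m+1}$ is defined. We show that $3/2\le\Im s_{m+1}\le6$.

Write $b_k,r_k,e_k$ for the quantities in \eqref{eq:step} at $s_k$. By \eqref{eq:drift},
\begin{equation}\label{eq:speed}
\Re s_{k+1}-\Re s_k\ge4-\tfrac29-\tfrac1{100}>3.5 .
\end{equation}
It follows that $m+1\le L$. Since $|\Sigma|\le2$, it also follows that $r_k\le N$ for at most $2N$ indices, and that
\[\sum_{k:\,r_k>N}r_k^{-2}\le4\sum_{j\ge0}\max\{N,3.5j\}^{-2}\le\frac4N .\]
As $L\Lambda^{-2}\le8t/\delta^3\le8\kappa$, we see from \eqref{eq:constants} that $\sum_{k\le m}|e_k|\le0.01$.

The remaining change of the imaginary part at step $k$ has the sign of $\xi_k:=\Re(s_k-b_k+1)$, and it is bounded in \eqref{eq:drift}. Note that
\[\sum_{j\ge1}\frac{2.6}{(3.5j)^2}<0.35.\]
By \eqref{eq:speed}, the positive changes belonging to one point of $\Sigma$ add up to at most $2.6/1.5^2+0.35<1.6$. Hence $\Im s_{m+1}\le2.61+3.2+0.01<6$.

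A negative change requires $b_k\ne0$, because $\Re s_k>0$. So all negative changes belong to the same point of $\Sigma$. If there are none, then $\Im s_{m+1}\ge2.58$. Otherwise let $k^*\le m$ be the index of the last one. By \eqref{eq:speed}, the $j$-th negative change before it has $|\xi_k|\ge3.5j$. Therefore
\[\Im s_{k^*}\ge2.59-0.35-0.01=2.23,\]
and the loss at step $k^*$ is at most $2.6/2.23^2<0.53$. We conclude that
\[\Im s_{m+1}\ge2.59-0.35-0.53-0.01>3/2.\]

By induction and \eqref{eq:speed}, we reach an index $m$ with $\Re s_m>L$. By (a), the point $z=\Psi(s_m)$ of the critical orbit satisfies
\begin{equation}\label{eq:trap}
0<|p(z)|<e^{-1}\min_j|V_j|.
\end{equation}

\emph{Step 5: convergence.} For any $z$ satisfying \eqref{eq:trap}, there is a holomorphic $\psi$ on $B(0,1)$ with $\psi(0)=z$ and $p(\psi(u))=p(z)e^{-u}$. For small $\kappa$, Lemma \ref{lem:regular} gives $0<|p(H(z))|\le e^{-t/2}|p(z)|$. Hence $p(H^m(z))\to0$. Since the roots are attracting fixed points, the orbit converges to one of them.
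\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor:family}}

We now use the reality of the coefficients.

\begin{Lem}\label{lem:real}
If $p$ is real and $\Delta(p)\ne0$, then $p$ is $\delta$-separated with $\delta=1/(2\beta(p))$.
\end{Lem}

\begin{proof}
The $f_\nu(p)$ are real, so $1+|f_\nu(p)|\le\beta:=\beta(p)$. By Cauchy's bound for the roots of a polynomial, every ratio $W$ satisfies
\[|W|\le\beta,\qquad|1-W|\ge1/\beta.\]
Let $j\ne k$ and $e^\ell=V_j/V_k$. Both $e^\ell=V_jV_j/(V_jV_k)$ and $e^{-\ell}$ are among these ratios. Hence $|\Re\ell|\le\log\beta\le1/\delta$. Since $|e^\ell-1|\le2|\ell|$ for $|\ell|\le1$, we also have $|\ell|\ge\delta$. In particular the $c_j$ are distinct.

Define $j'$ by $c_{j'}=\overline{c_j}$. Then
\[e^{2i\Im\ell}=\frac{V_jV_{k'}}{V_{j'}V_k}.\]
If $\{j,k'\}\ne\{j',k\}$, this is one of the ratios $W$, and so $|\Im\ell|\ge\delta$. Otherwise $j'=j$ and $k'=k$, and $\Im\ell\in\pi\Z$. This proves (a). It also shows that two different critical points whose values lie on one ray from $0$ are both real.

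Suppose that a curve $\gamma$ as in (b) meets critical points at $u_1<u_2<u_3$. These three points are real, so $p$ is real along $\gamma$. Moreover $\gamma$ is injective. If $\gamma([u_1,u_3])$ were not contained in $\R$, then a subarc and a real segment would form a Jordan curve on which $\Im p=0$. By the maximum principle, $p$ would be constant. So $\gamma([u_1,u_3])$ is a real interval on which $p$ is strictly monotone. This is impossible, since its interior contains the simple critical point $\gamma(u_2)$.
\end{proof}

The next fact is standard, and we will need it again in Section \ref{sec:mle}. Derivatives and lengths on the circle $\Rh:=\R\cup\{\infty\}$ are taken in the coordinate $\arctan z\in\R/\pi\Z$.

\begin{Lem}\label{lem:null}
Let $f$ be a real rational function, and let $Y\subsetneq\Rh$ be compact with $f(Y)\subset Y$. If some iterate of $f$ has derivative of modulus greater than $1$ on $Y$, then $Y$ has length zero.
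\end{Lem}

\begin{proof}
Passing to an iterate, we may assume that $|f'|\ge2$ on the $r$-neighborhood of $Y$ for some small $r>0$. Suppose that $z\in Y$ is a density point of $Y$. Pull back the arc of radius $r$ about $f^m(z)$ along the orbit of $z$. We obtain arcs shrinking geometrically to $z$, on which $f^m$ has uniformly bounded distortion. So the proportion of $Y$ in the arc of radius $r$ about $f^m(z)$ tends to $1$. By compactness, $Y$ contains an arc. Each application of $f$ at least doubles the length of an arc in $Y$, until the image covers $\Rh$. This contradicts $Y\ne\Rh$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take a rational $\kappa$ as in Proposition \ref{prop:critical}. By Lemma \ref{lem:real}, all critical orbits of $T_p$ converge to roots of $p$.

We use the following classical facts on rational maps of degree at least two (\cite[Section V.2]{CG}, \cite[Theorems 8.6 and 19.1]{Milnor}). Every attracting cycle attracts a critical point. If all critical points are attracted to attracting cycles, then so is every point outside the Julia set $J$, the set $J$ has area zero, and some iterate has spherical derivative greater than $1$ on $J$.

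Assertion (i) follows. If $p$ has a real root, then $J\cap\Rh\ne\Rh$, and Lemma \ref{lem:null} gives (ii). Finally, $T_p$ has constant degree on $\{\Delta\ne0\}$ and so depends continuously on $p$ there. Convergence to an attracting fixed point is therefore an open condition on $(p,z)$. It holds almost everywhere by Fubini's theorem.
\end{proof}

To prove the corollary we change the point at infinity. The critical points of the transformed polynomial are then the preimages of that point under the map $q$ of \cite{OO}.

\begin{Lem}\label{lem:polar}
Let $R\in\C[z]$ have degree $d\ge2$ and simple roots, and let
\[p_y(z):=z^dR(y+1/z)/R(y).\]
Then the rational function $y\mapsto\Delta(p_y)$ is not identically zero.
\end{Lem}

\begin{proof}
The rational map $q(\zeta):=\zeta-dR(\zeta)/R'(\zeta)$ has degree $d-1$. With $\zeta=y+1/z$ we have
\[R(y)p_y'(z)=z^{d-1}R'(\zeta)(y-q(\zeta)).\]
Let $y$ vary in a small disc avoiding a suitable finite set, and let $\zeta_1(y),\dots,\zeta_{d-1}(y)$ be the branches of $q^{-1}$. Then
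\[c_j=\frac1{\zeta_j-y},\qquad V_j=\frac{R(\zeta_j)}{(\zeta_j-y)^dR(y)}\ne0.\]
Since $R'(\zeta_j)/R(\zeta_j)=d/(\zeta_j-y)$, differentiation in $y$ gives
\[V_j'/V_j=d\,c_j-R'(y)/R(y).\]
An identity $V_jV_k=V_lV_m$ would thus imply $c_j+c_k=c_l+c_m$. So it suffices to show that the functions $c_j(y)$ are linearly independent.

Let $r$ be a root of $R$. Then $q(r)=r$ and $q'(r)=1-d\ne0$, so $q$ is injective on a neighborhood $U$ of $r$. The sphere with finitely many points removed is connected. Hence any given $\zeta_j$ can be continued analytically to the branch which tends to $r$ as $y\to r$. The other branches, continued along the same path, then stay outside $U$. So $c_j$ is unbounded as $y\to r$ while the other $c_k$ are bounded. Therefore $c_j$ has coefficient zero in every linear relation.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:family}]
Apply Lemma \ref{lem:polar} to one generic specialization of $R$. We obtain a number $y\in\Q$ such that $p_x(z):=z^dR_x(y+1/z)/R_x(y)$ satisfies $\Delta(p_x)\ne0$ for that $x$, and hence for generic $x$. Put $Q_x:=\iota^{-1}\circ T_{p_x}\circ\iota$, where $\iota(z):=1/(z-y)$.
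\end{proof}

\begin{remark}\label{rem:newton}
Proposition \ref{prop:critical} is false for the damped Newton method. Let $p$ be positive on $\R$, with a nondegenerate local maximum adjacent to a nondegenerate local minimum. The derivative of $z-tp/p'$ is $1-t+tpp''/(p')^2$, which tends to $-\infty$ at the first point and to $+\infty$ at the second. So for every $t>0$ there is a real critical point. Its orbit stays in $\Rh$ and cannot converge to a root.
\end{remark}

\begin{remark}
We have not computed a numerical value of $\kappa$. The multiplier of $T_p$ at the roots tends to $1$ as $t(p)\to0$. We do not know whether a generally convergent algorithm for real polynomials of arbitrary degree can also be quadratically convergent.
\end{remark}

\section{Iterative schemes for the maximum likelihood estimates}\label{sec:mle}

We now ask for convergence to a prescribed root. Let $X\subset\R^n$ be a semialgebraic set with nonempty interior, and let $\theta$ be a semialgebraic function on $X$. By the Tarski--Seidenberg theorem, a maximum likelihood estimator is of this kind, on the set where it exists uniquely, whenever the likelihood and the parameter space are semialgebraic. We refer to \cite{BCR} for real algebraic geometry.

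Suppose that $\theta$ has values in $\R$ or $\C$. The polynomials $S\in K[z]$ with $S_x(\theta(x))=0$ for generic $x\in X$ form a nonzero radical ideal. We call its monic generator $R$ the \emph{minimal equation} of $\theta$. It has no repeated factor. We will use two consequences of this definition.

First, if a scheme $Q$ fixes $\theta(x)$ for generic $x\in X$, then $R$ divides the numerator of $Q-z$. So $Q_x$ fixes every root of $R_x$.

Second, by Cauchy's bound, $|\theta(x)|$ is generically less than $2$ plus the sum of the squares of the coefficients of $R_x$. Thus every semialgebraic function is generically bounded by an element of $K$. Consequently, if a semialgebraic condition on $(x,\eta)$ holds for all sufficiently small $\eta>0$ at generic $x\in X$, then it holds generically for some positive $\eta\in K$. The same is true for large parameters.

\subsection{The case of a parameter in the upper half plane}

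\begin{Thm}\label{thm:half}
Let $X$ be dense in $\R^n$, and let $\theta:X\to\HH$ be semialgebraic with minimal equation $R$. The following are equivalent.\\
(i) There is a scheme $Q$ such that, for generic $x$, $Q_x(\HH)\subset\HH$ and $Q_x^m(z)\to\theta(x)$ for every $z\in\HH$.\\
(ii) For generic $x$, $\theta(x)$ is the only root of $R_x$ in $\HH$.
\end{Thm}

\begin{proof}
If (i) holds, then $Q_x$ fixes $\theta(x)$ and hence all roots of $R_x$. This gives (ii).

Assume (ii), and let $d=\deg R\ge2$. Diagonalize the nondegenerate quadratic form $v\mapsto\Tr(v^2)$ on $K[z]/(R)$. By Hermite's theorem, its signature at generic $x$ is the number $d-2$ of real roots of $R_x$. By the Artin--Lang theorem, the signature is $d-2$ at every ordering of $K$.

Pfister's local--global principle \cite[Chapter VIII]{Lam}, together with Witt cancellation, states that two nondegenerate forms with the same dimension and the same signature at every ordering have isometric $N$-fold orthogonal sums for some $N\ge1$. Comparing with the diagonal form $\langle1,\dots,1,-1\rangle$, we find $v_1,\dots,v_N$ with $\sum_k\Tr(v_k^2)=-1$. Then $w:=1+(d+2)\sum_kv_k^2$ has trace $-2$ and is positive at the real roots.

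Let $r_1,\dots,r_d$ be the roots of $R$, and put
\[\omega(z):=\sum_{j=1}^d\frac{w(r_j)}{z-r_j}=\frac{S(z)}{R(z)},\qquad Q(z):=z+\frac{R(z)}{S(z)}.\]
Here $S\in K[z]$ has degree $d-1$ and leading coefficient $-2$. Fix a generic $x$. The real roots divide $\R$ into $d-1$ intervals. On each of them $\omega$ is positive near the left end and negative near the right end. So $S$ has one simple zero $s_k$ in each interval and no other zeros, and $\omega'(s_k)<0$. Hence, with a real constant $b$,
\[Q_x(z)=\frac z2+b+\sum_{k=1}^{d-1}\frac1{\omega'(s_k)(z-s_k)}.\]
This maps $\HH$ into itself and fixes $\theta(x)$. It has degree $d\ge2$, so it is not an automorphism. As in \cite{OO}, Schwarz's lemma gives (i), with exponential convergence.
\end{proof}

\subsection{The case of a real parameter}

\begin{Thm}\label{thm:line}
Let $\theta:X\to\R$ be semialgebraic with minimal equation $R$. The following are equivalent.\\
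(i) There is a scheme $Q$ such that, for generic $x\in X$, $Q_x^m(z)\to\theta(x)$ for almost every $z\in\R$.\\
(ii) There is a real polynomial $g(x,z)$ such that, for generic $x\in X$, $g(x,\theta(x))>0$ and $g(x,r)<0$ at all other real roots $r$ of $R_x$.
\end{Thm}

The Newton--Raphson, scoring and EM iterations for the Cauchy location are schemes in our sense. The next result shows that no rational modification of them finds the global maximum from almost every starting point, in contrast to the joint estimation in \cite{OO}.

\begin{Cor}\label{cor:cauchy}
Let $n\ge5$, and let $\theta(x)$ be the maximum likelihood estimate of the location of the Cauchy distribution with scale $1$, defined where it is unique. Then no scheme satisfies (i) of Theorem \ref{thm:line}.
\end{Cor}

\begin{proof}[Proof of Theorem \ref{thm:line}]
Assume (i). The scheme $P:=Q\circ Q$ is not the identity. It fixes every root $r$ of $R$, and $P'(r)=Q'(r)^2$. For an irreducible factor $R_j$ of $R$, let $r$ be the class of $z$ in the field $K[z]/(R_j)$. Over this field, expand
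\[P(r+y)=r+y+\gamma_jy^{k_j}+\cdots,\qquad\gamma_j\ne0,\quad k_j\ge1.\]
For generic $x$ this expansion specializes, with $\gamma_j\ne0$, at each real root of $(R_j)_x$.

If $k_j$ is even, the root attracts a one-sided interval. If $k_j$ is odd and $\gamma_j<0$, it attracts a neighborhood; for $k_j=1$ we use $P'(r)\ge0$ here. If $k_j$ is odd and $\gamma_j>0$, nearby points move away from it, so only its countably many iterated preimages converge to it.

Put $g_j:=1$ for even $k_j$ and $g_j:=-\gamma_j$ for odd $k_j$. By (i), a real root attracts a set of positive length if and only if it equals $\theta(x)$. So the $g_j$ have the signs required in (ii). We combine them by the Chinese remainder theorem and multiply by the square of a common denominator to obtain $g$.

Conversely, assume (ii). Let $d=\deg R$, choose an integer $k$ with $2dk>\deg_zg$, and put
\[\gamma:=\frac{g-R^{2k}}{(1+z^2)^{dk}}.\]
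For generic $x\in X$, this function is smooth on $\Rh$. It is positive at $\theta(x)$, and negative at $\infty$ and at the other real roots.

The function $(R'/R)'$ is bounded above on $\R$. Choose a positive $\lambda\in K$ which generically exceeds its supremum. Then $R'/R-\lambda z$ has negative derivative and simple poles. So $G:=(R'/R-\lambda z)^{-1}$ is an orientation-preserving local diffeomorphism of $\Rh$, whose zeros are $\infty$ and the real roots. For $\eta>0$, define
\begin{equation}\label{eq:circle}
F:=\frac{G(G^2-\eta\gamma)}{1+G^2},\qquad Q(z):=\frac{z+F(z)}{1-zF(z)}.
\end{equation}
In the coordinate $\alpha=\arctan z$, the map $Q$ is $\alpha\mapsto\alpha+f(\alpha)$, where $f=\arctan F$.

Fix a generic $x\in X$. For $\eta=0$ we have $f'>0$ except at the zeros of $G$. For small $\eta$, this remains true outside fixed small neighborhoods of the zeros. In each of these neighborhoods we use $y=G$ as a coordinate.

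Near a zero other than $\theta(x)$, we have
\[F=\frac{y^3}{1+y^2}+\eta\,\frac{-y\gamma}{1+y^2}\]
with $\gamma<0$, and so $f'>0$. Near $\theta(x)$ we write $F=F_1F_2$, where
\[F_1:=\frac{y\gamma}{1+y^2},\qquad F_2:=\frac{y^2}{\gamma}-\eta.\]
There $F_1'>0$, and both $F_1$ and $F_2'$ have the sign of $y$. For small $\eta$, the function $F_2$ has exactly two zeros $y_-<0<y_+$. Outside the interval $U:=(y_-,y_+)$ we have $F'=F_1'F_2+F_1F_2'>0$. On $U$, the sign of $F$ is opposite to that of $y$, and $|f'|<1/2$ for small $\eta$.

We have shown the following for all small $\eta$. There is an open interval $U\ni\theta(x)$ on which $Q$ is increasing, fixes $\theta(x)$, and moves every other point towards $\theta(x)$. Outside $U$, the derivative of $Q$ is greater than $1$. This is a semialgebraic condition on $(x,\eta)$, so we may take $\eta\in K$. Every orbit entering $U$ converges to $\theta(x)$. The points which never enter $U$ form a null set by Lemma \ref{lem:null}.
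\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cauchy}]
The estimate minimizes $P_x(\mu):=\prod_j(1+(x_j-\mu)^2)$. We first construct a sample with three global minima.

For distinct real numbers $a_1,\dots,a_n$, let $f_j(a):=\sum_{k\ne j}\log|a_j-a_k|$. We claim that, at some $a$,
\begin{equation}\label{eq:tie}
f_1=f_2=f_3<f_j\quad(j>3),\qquad\det\frac{\partial(f_2-f_1,f_3-f_1)}{\partial(a_4,a_5)}\ne0.
\end{equation}
For $n=5$, take $a=(-1,0,1,-\sqrt2,\sqrt2)$. The numbers $e^{f_j}$ are $2,2,2,4,4$. The determinant is nonzero, because a nonzero function of the form $y\mapsto A/(a_4-y)+B/(a_5-y)$ cannot take one value three times.

For $n>5$, add the points $a_k=kD$, $6\le k\le n$, and let $D\to\infty$. For $j\le5$, the change in $f_j-f_1$ tends to zero in $C^1$ as a function of $a_1,\dots,a_5$. For $j\ge6$ we have $f_j-f_1=4\log D+O(1)$. By the inverse function theorem, a small change of $a_4$ and $a_5$ gives \eqref{eq:tie}.

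Now let $a$ vary near this point, and put $x=a/\epsilon$ with $\epsilon>0$ small. We have
\[\log\bigl(\epsilon^{2n-2}P_x(x_j+y)\bigr)=\log(1+y^2)+\sum_{k\ne j}\log\bigl(\epsilon^2+(a_j-a_k+\epsilon y)^2\bigr).\]
The right hand side is analytic at $\epsilon=0$, where it equals $\log(1+y^2)+2f_j(a)$. If $x_j$ is the observation nearest to $\mu$, then $|\mu-x_k|\ge|x_j-x_k|/2$ for all $k$. Comparing $P_x(\mu)$ with $P_x(x_j)$, we see that every global minimizer is within a bounded distance of some $x_j$, uniformly for small $\epsilon$.

On such a bounded range of $y$, the right hand side has a unique minimizer for small $\epsilon$, which is analytic in $(a,\epsilon)$. Call the corresponding location $r_j(x)$ and the minimum value $m_j(a,\epsilon)$. Then $m_j(a,0)=2f_j(a)$.

Fix a small $\epsilon$. By \eqref{eq:tie}, there is a sample at which $m_1=m_2=m_3<m_j$ for all $j>3$, and near which $u:=m_2-m_1$ and $v:=m_3-m_1$ are part of an analytic coordinate system. Let $O$ be a small coordinate cube about this sample. For $x\in O$ with $uv(u-v)\ne0$, the estimate is unique, and it equals $r_1(x)$ if and only if $u>0$ and $v>0$. By analytic continuation, $r_1(x)$ is a root of $R_x$ for generic $x\in O$.

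Suppose that $g$ satisfies (ii) of Theorem \ref{thm:line}. The analytic function $g(x,r_1(x))$ is positive almost everywhere on $\{u>0,v>0\}$, and negative almost everywhere on the rest of $O$. Write it as $u^kg_1$, where $g_1$ is analytic and does not vanish identically on $\{u=0\}$. Then $g_1\ne0$ on a dense subset of $\{u=0\}$. Crossing this hyperplane where $v>0$ shows that $k$ is odd. Crossing it where $v<0$ shows that $k$ is even. This is a contradiction.
\end{proof}

\subsection{The general case}

The obstruction above disappears if the variable of the iteration need not be the parameter itself. We use the familiar device of replacing inequalities by equations in extra variables; compare Motzkin \cite{Motzkin}.

\begin{Thm}
Let $\theta:X\to\R^k$ be semialgebraic. Then there are a scheme $Q$ and polynomials $\rho\in K[z]^k$ such that, for generic $x\in X$ and every $z\in\Rh$, the sequence $\rho_x(Q_x^m(z))$ converges exponentially fast to $\theta(x)$.
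\end{Thm}

\begin{proof}
Let $R_1,\dots,R_k$ be the minimal equations of the coordinates of $\theta$. The algebra
\[A_0:=K[z_1,\dots,z_k]/(R_1(z_1),\dots,R_k(z_k))\]
is a finite product of finite field extensions of $K$. Write the graph of $\theta$ as a finite union of sets $\{f=0,\ g_1>0,\dots,g_l>0\}$, with polynomials $f,g_j$ and $l\ge1$. For each of these sets, keep the factors of $A_0$ in which $f$ is zero and every $g_j$ is nonzero, and adjoin variables $y_j$ with the relations $y_j^2=g_j$. Let $A$ be the product of all the resulting algebras. For generic $x\in X$, its specialization has a real point, and $(z_1,\dots,z_k)=\theta(x)$ at every real point.

The algebra $A$ is reduced and has even dimension $2e$ over $K$. By the primitive element theorem, $A\cong K[z]/(S)$ for a monic $S$ without repeated factors. Let $\rho$ represent $(z_1,\dots,z_k)$. For generic $x\in X$, the polynomial $S_x$ has a real root, and $\rho_x=\theta(x)$ at all its real roots.

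Put $F:=\eta S/(1+z^2)^e$, and define $Q$ from $F$ as in \eqref{eq:circle}. Choose a positive $\eta\in K$ so small that $\arctan F$ has derivative of modulus less than $1/2$ on $\Rh$. Then $Q_x$ is an orientation-preserving diffeomorphism of $\Rh$. Its fixed points are the real roots of $S_x$, and none of them has multiplier $1$. Hence every orbit either is fixed or converges exponentially fast to one of these roots.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Barna} B. Barna, \emph{\"Uber die Divergenzpunkte des Newtonschen Verfahrens zur Bestimmung von Wurzeln algebraischer Gleichungen II}, Publ. Math. Debrecen \textbf{4} (1956), 384--397.

\bibitem{Barnett} V. D. Barnett, \emph{Evaluation of the maximum-likelihood estimator where the likelihood equation has multiple roots}, Biometrika \textbf{53} (1966), 151--165.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

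\bibitem{CG} L. Carleson and T. W. Gamelin, \emph{Complex Dynamics}, Springer, 1993.

\bibitem{DM} P. Doyle and C. McMullen, \emph{Solving the quintic by iteration}, Acta Math. \textbf{163} (1989), 151--180.

\bibitem{FS} M. Flexor and P. Sentenac, \emph{Algorithmes de Newton g\'en\'eralis\'es}, C. R. Acad. Sci. Paris S\'er. I Math. \textbf{308} (1989), 445--448.

\bibitem{Lam} T. Y. Lam, \emph{Introduction to Quadratic Forms over Fields}, Amer. Math. Soc., 2005.

\bibitem{McM} C. McMullen, \emph{Families of rational maps and iterative root-finding algorithms}, Ann. of Math. \textbf{125} (1987), 467--493.

\bibitem{Milnor} J. Milnor, \emph{Dynamics in One Complex Variable}, 3rd ed., Princeton Univ. Press, 2006.

\bibitem{Motzkin} T. S. Motzkin, \emph{The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension}, in Inequalities II, Academic Press, 1970, 251--254.

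\bibitem{OO} K. Okamura and Y. Otobe, \emph{Characterizations of the maximum likelihood estimator of the Cauchy distribution}, arXiv:2104.06130.

\bibitem{Saupe} D. Saupe, \emph{Discrete versus continuous Newton's method: a case study}, Acta Appl. Math. \textbf{13} (1988), 59--80.

\bibitem{SS} M. Shub and S. Smale, \emph{On the existence of generally convergent algorithms}, J. Complexity \textbf{2} (1986), 2--11.

\bibitem{Smale} S. Smale, \emph{On the efficiency of algorithms of analysis}, Bull. Amer. Math. Soc. \textbf{13} (1985), 87--121.

\bibitem{Sumi} H. Sumi, \emph{Negativity of Lyapunov exponents and convergence of generic random polynomial dynamical systems and random relaxed Newton's methods}, arXiv:1608.05230.

\end{thebibliography}

\end{document}
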